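\documentclass[a4paper]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\title{Small-time local null controllability of some one-dimensional semilinear heat equations and systems without gap or Diophantine conditions}
\author{Claude}
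\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $n$ one-dimensional heat equations with potentials which share one Dirichlet boundary control and one smooth reaction term, vanishing at the origin to a finite order $m\ge2$. The linearized system can have condensing or multiple eigenvalues, and hence a positive or infinite minimal time of null controllability. We prove that the nonlinear system is nevertheless null controllable at every time $T\in(0,1]$, for data of size $e^{-C/T}$, under two assumptions. First, the Weyl functions of the equations are affinely independent; for $n=2$ this only means that the two equations are different. Second, either $m$ is odd, or the potentials are equal to one constant near the controlled end. As a consequence, for every real analytic nonlinear function $F$ with $F(0)=0$, the Dirichlet problem for $\partial_ty-\partial_{xx}y+F(y)=u(t)\delta_{x_0}$ is small-time locally null controllable if and only if $x_0$ is not the midpoint of the interval.
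\end{abstract}

\maketitle

\section{Introduction and main results}\label{s1}

A parabolic problem governed by a single scalar control may need a positive time to be driven to rest. The first example is due to Dolecki~\cite{Dolecki} and concerns the equation
\begin{equation}\label{dol}
\partial_ty-\partial_{xx}y=u(t)\delta_{x_0}\quad\hbox{in }(0,T)\times(0,\pi),\qquad y(\cdot,0)=y(\cdot,\pi)=0 .
\end{equation}
If $x_0/\pi$ is rational, infinitely many modes do not see the control. Otherwise, \eqref{dol} is null controllable when $T>T_0$ and is not when $T<T_0$, where
$$
T_0=\limsup_{k\to\infty}\frac{-\log|\sin(kx_0)|}{k^2}\in[0,\infty].
$$

In systems, the same phenomenon is produced by the condensation of eigenvalues. It was found in~\cite{AKBGBdT} for the sequence $\{k^2\}\cup\{dk^2\}$, associated to two diffusion coefficients, and in~\cite{O} for the operator
\begin{equation}\label{L2}
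\hbox{diag}\,(-\partial_{xx},\,-\partial_{xx}+Q),\qquad Q\in L^2(0,\pi),
\end{equation}
with one boundary control. We refer to~\cite{BBM} and~\cite{LPT} for later developments of the linear theory.

Gonz\'alez-Burgos and Ouaili~\cite{GBO} have measured the effect of condensation on the control cost $\mathcal K(T)$ by means of sharp estimates for biorthogonal families. Take $Q$ in~\eqref{L2} such that $-\partial_{xx}+Q$ has the eigenvalues $k^2+e^{-k^{2\gamma}}$. They prove that $\log\mathcal K(T)$ is of order $T^{-\gamma/(1-\gamma)}$ when $1/2<\gamma<1$, instead of the usual order $1/T$. The minimal time is $1$ when $\gamma=1$ and is infinite when $\gamma>1$.

One of the motivations given in~\cite{GBO} is the control of nonlinear equations. The method of Liu, Takahashi and Tucsnak~\cite{LTT} (see also~\cite{Marbach}) turns a suitable bound on $\mathcal K(T)$, as $T\to0$, into a local result for the nonlinear problem. It is applied in this way to a phase-field system in~\cite{GBSN} and~\cite{GBO}. It gives no information when the linearized problem has a positive minimal time. This leaves a basic question: does the nonlinear problem inherit the minimal time of its linearization?

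A nonlinear term is known to restore controllability in several other situations. The main tools are the return method and power series expansions (see~\cite{Coron}). The latter were used in~\cite{CC} to recover a missing direction for the Korteweg--de Vries equation. Parabolic systems coupled through an odd power are treated in~\cite{CGR} and~\cite{LBT}, with controls which depend on time and space in an open set. The closest result that we know with a scalar control is due to Beauchard and Marbach~\cite{BM}. They construct a nonlinear heat equation for which infinitely many missing directions are recovered at second order. Their nonlinearity is designed for this purpose, and they also show that quadratic terms often create obstructions. To our knowledge, the question above was open for~\eqref{dol} and~\eqref{L2} with a given reaction term such as $y^2$ or $y^3$.

The objective of this work is to show that, for a large class of problems, the minimal time disappears in the nonlinear equation. Let us fix $n\ge2$, lengths $\ell_j>0$ and real potentials $Q_j\in L^2(0,\ell_j)$, $1\le j\le n$. We consider the system
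\begin{equation}\label{S}
\left\{
\begin{array}{ll}
\partial_ty_j-\partial_{xx}y_j+Q_jy_j+f(y_j)=0&\hbox{in }(0,T)\times(0,\ell_j),\\
\noalign{\smallskip}
y_j(\cdot,0)=v,\quad y_j(\cdot,\ell_j)=0&\hbox{on }(0,T),\\
\noalign{\smallskip}
y_j(0,\cdot)=y_{0,j}&\hbox{in }(0,\ell_j).
\end{array}
\right.
\end{equation}
The equations are only linked by the common control $v$. We always assume that
\begin{equation}\label{F}
f\in C^\infty(\R),\qquad f(y)=c_my^m+O(|y|^{m+1})\ \hbox{ as }y\to0,\qquad m\ge2,\quad c_m\ne0 .
\end{equation}
A linear term in the reaction can be included in the potentials. We work with bounded data, controls and solutions, and $\|\cdot\|_\infty$ is the largest of the sup norms of the components. We say that~\eqref{S} is \emph{small-time locally null controllable} if, for every $T>0$, every sufficiently small $y_0$ can be driven to zero at time $T$.

\begin{definition}\label{d1}
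For $p\in\C$, let $\psi_j(p,\cdot)$ be the solution of
$$
-\psi''+Q_j\psi+p\psi=0\ \hbox{ in }(0,\ell_j),\qquad\psi(\ell_j)=0,\quad\psi'(\ell_j)=-1 .
$$
The \emph{Weyl function} of the $j$-th equation is the meromorphic function $M_j(p)=\partial_x\psi_j(p,0)/\psi_j(p,0)$. We will use the following assumptions:
\begin{itemize}
\item[(W)] If $\beta\in\R^n$ satisfies $\sum_j\beta_j=0$ and $\sum_j\beta_jM_j\equiv0$, then $\beta=0$.
\item[(H1)] There exist $q\in\R$ and $x_*>0$ such that $Q_j=q$ a.e.\ in $(0,x_*)$ for every $j$.
\item[(H2)] The integer $m$ is odd.
\end{itemize}
\end{definition}

Assumption (W) does not ask for any separation of the eigenvalues. When $n=2$, it is equivalent to $(\ell_1,Q_1)\ne(\ell_2,Q_2)$ (see Proposition~\ref{pW}), and the two spectra may even coincide.

Our first main result is the following one.

\begin{theorem}\label{t1}
Assume~\eqref{F}, {\rm(W)}, and one of {\rm(H1)} and {\rm(H2)}. Given $r\in\N$, there exist $C>0$ and $\theta\in(0,1)$ with the following property. If $T\in(0,1]$ and
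$$
\|y_0\|_\infty\le e^{-C/T},
$$
there exists $v\in C^r(\R)$, supported in $[0,T]$, such that the solution of~\eqref{S} exists on $[0,T]$ and
$$
y(T,\cdot)=0,\qquad\|v\|_{C^r}\le\|y_0\|_\infty^\theta,\qquad\|y\|_\infty\le\|y_0\|_\infty^\theta .
$$
\end{theorem}

The radius $e^{-C/T}$ has the same form as the one given by~\cite{LTT} for a single heat equation with a boundary control. Our second main result shows that neither (W) nor the alternative ``(H1) or (H2)'' can be omitted.

\begin{theorem}\label{t2}
\begin{enumerate}
\item Assume $(\ell_1,Q_1)=(\ell_2,Q_2)$. If a bounded solution of~\eqref{S} vanishes at time $T$, then $y_{0,1}=y_{0,2}$.
\item Take $n=2$, $\ell_1=\ell_2=\pi$, $Q_1=4$, $Q_2=7$ and $f(y)=y^2$, so that {\rm(W)} holds. There exist $T,\eps_1\in(0,1)$ such that, for $0<\eps\le\eps_1$, no control $v\in C^5(\R)$ supported in $[0,T]$ and with $\|v\|_{C^5}\le\eps_1$ drives $y_0=(0,\eps\sin x)$ to zero at time $T$.
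\end{enumerate}
\end{theorem}

The main application concerns the semilinear version of Dolecki's problem:
\begin{equation}\label{P}
\left\{
\begin{array}{ll}
\partial_ty-\partial_{xx}y+Qy+f(y)=u(t)\delta_{x_0}&\hbox{in }(0,T)\times(0,\pi),\\
\noalign{\smallskip}
y(\cdot,0)=y(\cdot,\pi)=0&\hbox{on }(0,T),\\
\noalign{\smallskip}
y(0,\cdot)=y_0&\hbox{in }(0,\pi).
\end{array}
\right.
\end{equation}
For this problem, controllability refers to small data in $H^1_0(0,\pi)$, controls in $L^2(0,T)$ and bounded weak solutions.

\begin{theorem}\label{t3}
Let $x_0\in(0,\pi)$, let $Q\in L^2(0,\pi)$ be real and let $f$ satisfy~\eqref{F}. Assume that $Q$ is constant near $x_0$ or that $m$ is odd. Then~\eqref{P} fails to be small-time locally null controllable if and only if
\begin{equation}\label{sym}
x_0=\pi/2\quad\hbox{and}\quad Q(x)=Q(\pi-x)\ \hbox{ a.e.}
\end{equation}
When~\eqref{sym} does not hold, there exist $C,\theta>0$ such that, for $T\in(0,1]$, every $y_0$ with $\|y_0\|_{H^1_0}\le e^{-C/T}$ is driven to zero at time $T$ by a control with $\|u\|_{L^2(0,T)}\le\|y_0\|_{H^1_0}^\theta$.
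\end{theorem}

In particular, let us add to~\eqref{dol} any real analytic reaction term $F(y)$ which vanishes at $0$ and is not linear. Theorem~\ref{t3} applies with $Q=F'(0)$. Thus every point $x_0\ne\pi/2$ gives local null controllability in arbitrarily small time. This includes the rational multiples of $\pi$ and the points where $T_0=\infty$. Necessary and sufficient conditions for nonlinear systems with the two condensing spectra mentioned above are given in Section~\ref{s5}.

\begin{remark}
Suppose that the linearized system cannot drive every bounded datum to zero at time $T$. Then the H\"older estimate in Theorem~\ref{t1} cannot be replaced by $\|v\|_\infty\le C\|y_0\|_\infty$. Otherwise we could divide by $\eps$ the controls associated to $\eps y_0$, and a weak-$*$ limit would be a null control for the linearized system. We do not look for the best exponent $\theta$. We also leave open the case of $n\ge3$ pairwise different equations for which (W) fails.
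\end{remark}

Let us describe the mechanism behind Theorem~\ref{t1}. A small and rapidly oscillating control creates a thin layer near $x=0$. Because of the reaction term, a slowly varying solution $z$ sees this layer as a small Robin correction, proportional to $\partial_xz_j(t,0)$, of its boundary condition. We can prescribe the coefficient of this correction as a function of time. The values $z_j(t,0)$ are the same for all the equations, but the fluxes $\partial_xz_j(t,0)$ are not, since they are given by the Weyl functions. Hence one control can imitate $n$ independent controls, and with $n$ controls the relative position of the spectra is irrelevant.

Several ingredients of the proof are borrowed. The use of trajectories going from $0$ to $0$ is the idea of the return method~\cite{Coron}, and we construct the linear ones by the flatness approach (see~\cite{MRR}). Starting with additional controls which are removed afterwards is the fictitious control strategy (see~\cite{GBPG}). The time iteration combines those of~\cite{LR} and~\cite{LTT,Marbach}. Effective boundary conditions produced by oscillating layers are classical in the theory of steady streaming~\cite{Riley}.

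The paper is organized as follows. Section~\ref{s2} contains the linear facts that we need and some examples for (W). Theorems~\ref{t1} and~\ref{t2} are proved in Sections~\ref{s3} and~\ref{s4}. Section~\ref{s5} contains the proof of Theorem~\ref{t3} and the other applications.

\section{Some general properties of the linearized system. Some examples}\label{s2}

We write $\calL_j=\partial_t-\partial_{xx}+Q_j$. The operator $A_j=-\partial_{xx}+Q_j$, with domain $H^2\cap H^1_0(0,\ell_j)$, is self-adjoint and bounded from below. The letters $c$ and $C$ denote positive constants which depend on the system and on the orders of differentiation involved.

For $T\le1$, let us consider the problem
\begin{equation}\label{lin}
\calL_jy=G,\qquad y(\cdot,0)=b,\quad y(\cdot,\ell_j)=0,\qquad y(0,\cdot)=y^0 .
\end{equation}
Its mild solution satisfies
\begin{equation}\label{Linf}
\|y\|_\infty\le C\left(\|y^0\|_\infty+\|b\|_\infty+\|G\|_{L^\infty(0,T;L^2)}\right).
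\end{equation}
Indeed, when $Q_j=0$ this follows from the maximum principle and the bound $Ct^{-1/4}$ for the heat semigroup from $L^2$ to $L^\infty$. In general, one treats $Q_jy$ as a source and uses Gronwall's lemma.

A solution of~\eqref{S} is a bounded function whose components solve~\eqref{lin} with $G=-f(y_j)$. It is unique. If $y_0$ and $v$ are small, the contraction principle shows that it exists on $[0,T]$ and that
\begin{equation}\label{small}
\|y\|_\infty\le C\left(\|y_0\|_\infty+\|v\|_\infty\right).
\end{equation}

Let $\lambda_{j,1}<\lambda_{j,2}<\cdots$ be the eigenvalues of $A_j$ and $\phi_{j,k}$ the normalized eigenfunctions, with $\phi_{j,k}'(0)>0$. One has (see~\cite[Chapters~1 and~2]{PT})
\begin{equation}\label{spec}
\lambda_{j,k}=(k\pi/\ell_j)^2+O(1),\qquad|\phi_{j,k}(x)|\le C\min\{1,kx\},\qquad ck\le\phi_{j,k}'(0)\le Ck .
\end{equation}
Moreover, $p\mapsto\psi_j(p,\cdot)$ is entire with values in $H^2(0,\ell_j)$, and
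\begin{equation}\label{psi}
\|\psi_j(p,\cdot)\|_{H^2}\le Ce^{C|p|^{1/2}} .
\end{equation}
The zeros of $\psi_j(\cdot,0)$, which are the poles of $M_j$, are the numbers $-\lambda_{j,k}$. The solution of~\eqref{lin} satisfies
\begin{equation}\label{modes}
(y(T),\phi_{j,k})=e^{-\lambda_{j,k}T}(y^0,\phi_{j,k})+\int_0^Te^{-\lambda_{j,k}(T-t)}\left[\phi_{j,k}'(0)b(t)+(G(t),\phi_{j,k})\right]dt .
\end{equation}

We will only use biorthogonal families for each spectrum separately. For $\tau\in(0,1]$, there exist real functions $q_{j,k}\in L^2(0,\tau)$ such that
\begin{equation}\label{bio}
\int_0^\tau e^{-\lambda_{j,k'}t}q_{j,k}(t)\,dt=\delta_{kk'},\qquad\|q_{j,k}\|_{L^2(0,\tau)}\le e^{C(k+1/\tau)},\qquad\forall k,k'\ge1 .
\end{equation}
This goes back to~\cite{FR}. It is the case $q=1$ of~\cite[Theorem~1.2]{GBO}, applied after a shift which makes the eigenvalues positive.

Let us now give two situations where (W) holds.

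\begin{proposition}\label{pW}
\begin{enumerate}
\item If $n=2$, {\rm(W)} holds if and only if $(\ell_1,Q_1)\ne(\ell_2,Q_2)$.
\item If the first eigenvalues $\lambda_{1,1},\dots,\lambda_{n,1}$ are pairwise distinct, {\rm(W)} holds.
\end{enumerate}
\end{proposition}

\begin{proof}
For $n=2$, (W) means that $M_1\not\equiv M_2$. If $M_1\equiv M_2$, the spectra coincide and~\eqref{spec} gives $\ell_1=\ell_2$. The Borg--Marchenko theorem states that a real integrable potential is determined a.e.\ by its Weyl function (see~\cite{Bennewitz}). Hence $Q_1=Q_2$. The converse is obvious.

For the second item, let $\beta\ne0$. Among the indices with $\beta_j\ne0$, take the one with the smallest $\lambda_{j,1}$. Exactly one term of $\sum_j\beta_jM_j$ has a pole at the corresponding point $-\lambda_{j,1}$, so the sum is not zero.
\end{proof}

Under (W), no nonzero vector is orthogonal to $(1,\dots,1)$ and to $(M_1(p),\dots,M_n(p))$ for all large real $p$. We can therefore fix real numbers $p_1,\dots,p_{n-1}$, which are not poles of any $M_j$, such that
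\begin{equation}\label{basis}
e_0=(1,\dots,1)\quad\hbox{and}\quad e_l=(M_1(p_l),\dots,M_n(p_l)),\quad1\le l\le n-1,
\end{equation}
form a basis of $\R^n$. This is the only way in which (W) will be used.

\section{Proof of the first main result}\label{s3}

Theorem~\ref{t1} will be obtained by iteration of the following result.

\begin{theorem}\label{step}
Under the assumptions of Theorem~\ref{t1}, there exist $C_0,\delta>0$ and $\theta,\eps_0\in(0,1)$ with the following property. Let $0<\eps\le\eps_0$, $T_\eps=C_0/\log(1/\eps)$ and $\|y_0\|_\infty\le\eps$. Then there exists $v\in C_c^\infty(0,T_\eps)$ such that the solution of~\eqref{S} exists on $[0,T_\eps]$ and
$$
\|v\|_{C^r}\le\eps^\theta,\qquad\|y\|_\infty\le\eps^\theta,\qquad\|y(T_\eps)\|_\infty\le\eps^{1+\delta}.
$$
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t1}]
We can assume $\eps:=\|y_0\|_\infty>0$. If $C$ is large, $\eps\le e^{-C/T}$ implies $\eps\le\eps_0$. We apply Theorem~\ref{step} on consecutive time intervals, with the parameters $\eps^{(1+\delta)^i}$, $i=0,1,\dots$ The total time is
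$$
T_*=\frac{C_0(1+\delta)}{\delta\log(1/\eps)},
$$
and $T_*\le T$ if $C$ is large. As $t\to T_*$, the solution tends to zero uniformly, and so do the control and its first $r$ derivatives. It is enough to extend both by zero.
\end{proof}

The proof of Theorem~\ref{step} takes the rest of this section. In Subsection~\ref{ss31} we control the low modes of the linearized system with $n$ controls acting at different times. In Subsection~\ref{ss32} we construct a solution of the linearized system with prescribed fluxes. In Subsection~\ref{ss33} we use the reaction term to convert these fluxes into boundary values. The three parts are combined in Subsection~\ref{ss34}.

For $0<\tau\le1/(5n+3)$, we set
$$
I_l=\big((5l+2)\tau,(5l+5)\tau\big),\qquad0\le l\le n-1 .
$$
If $b$ has compact support, we write $\widehat b(\lambda)=\int_\R e^{\lambda t}b(t)\,dt$.

\subsection{A moment problem with $n$ controls}\label{ss31}

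\begin{lemma}\label{lmom}
Let $J\in\N$. Given $\tau$, an integer $N\ge1$ and $y_0$, there exist $b_l\in C_c^\infty(I_l)$, $0\le l\le n-1$, with
$$
\|b_l\|_{C^J}\le e^{C(N+1/\tau)}\|y_0\|_\infty,
$$
such that the functions $B_j=b_0+\sum_{l=1}^{n-1}M_j(p_l)b_l$ satisfy
\begin{equation}\label{mom}
(y_{0,j},\phi_{j,k})+\phi_{j,k}'(0)\widehat B_j(\lambda_{j,k})=0,\qquad1\le j\le n,\quad1\le k\le N .
\end{equation}
The constant $C$ does not depend on $\tau$, $N$ or $y_0$.
\end{lemma}

\begin{proof}
Take $\varphi\in C_c^\infty(0,\tau)$, nonnegative, with integral $1$ and $\|\varphi\|_{C^J}\le C\tau^{-J-1}$. Since the eigenvalues are bounded from below, $\widehat\varphi(\lambda_{j,k})\ge c$. We extend $q_{j,k}$ by zero and define
$$
g_j=-\sum_{k\le N}\frac{(y_{0,j},\phi_{j,k})\,e^{-\lambda_{j,k}\tau}}{\phi_{j,k}'(0)\,\widehat\varphi(\lambda_{j,k})}\;\varphi*q_{j,k}(\tau-\cdot)\in C_c^\infty(0,2\tau).
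$$
By~\eqref{spec} and~\eqref{bio}, the $g_j$ satisfy the required bound, and~\eqref{mom} holds with $g_j$ in place of $B_j$. Using the basis~\eqref{basis}, we write $(g_1,\dots,g_n)=\sum_lg^{l}e_l$.

It remains to move each $g^l$ into $I_l$ without changing its moments at any of the $L=nN$ numbers $\lambda_{j,k}$, $k\le N$. We use the interpolation argument of Tur\'an's power sum method~\cite{Turan}, which is insensitive to the distances between these numbers. Let $x_1,\dots,x_L\in(0,C]$ be the numbers $e^{-\lambda_{j,k}\tau/L}$, with repetitions. Let $S=(5l+3)L$, and let $\sum_{i<L}\gamma_iX^i$ be the remainder of the division of $X^S$ by $\prod_i(X-x_i)$. Newton's interpolation formula gives
$$
\sum_{i<L}\gamma_iX^i=\sum_{d<L}H_{S-d}(x_1,\dots,x_{d+1})\prod_{i\le d}(X-x_i),
$$
where $H_{S-d}$ is the sum of the $\binom Sd$ monomials of degree $S-d$ in $d+1$ variables. Therefore
$$
\sum_i|\gamma_i|\le\sum_d\binom SdC^{S-d}(1+C)^d\le(1+2C)^S .
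$$
Now we set
$$
b_l(t)=\sum_{i<L}\gamma_i\,g^l\big(t-(S-i)\tau/L\big).
$$
This function is supported in $I_l$ and satisfies the required bound. If $\lambda$ is one of the $L$ eigenvalues and $x=e^{-\lambda\tau/L}$, then $\widehat b_l(\lambda)=\widehat{g^l}(\lambda)\,x^{-S}\sum_i\gamma_ix^i=\widehat{g^l}(\lambda)$. This proves~\eqref{mom}.
\end{proof}

\subsection{A loop of the linearized system}\label{ss32}

We call \emph{loop} a family of real functions $z_j\in C_c^\infty(\R;H^2(0,\ell_j))$ such that $\calL_jz_j=0$, $z_j(\cdot,\ell_j)=0$, and $z_j(\cdot,0)$ does not depend on $j$. For a loop, we write
$$
z^0(t)=z_j(t,0),\qquad z_j^1(t)=\partial_xz_j(t,0).
$$

\begin{lemma}\label{lloop}
Let $J\in\N$. Given $\tau$, there exists a loop supported in $[\tau,(5n+1)\tau]$, with $\|z_j\|_{C^J(\R;H^2)}\le e^{C/\tau}$, such that
\begin{align}
z_j^1(t)&=M_j(p_l)e^{p_lt},&&\forall t\in I_l,\quad1\le l\le n-1,\label{flux}\\
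\widehat{z_j^1}(\lambda_{j,k})&=0,&&\forall k\ge1.\label{null}
\end{align}
\end{lemma}

\begin{proof}
Let $D(p)=\prod_j\psi_j(p,0)$ and
$$
\Psi_j(p,x)=D(p)^2\,\frac{\psi_j(p,x)}{\psi_j(p,0)} .
$$
This function is entire in $p$ and satisfies a bound like~\eqref{psi}. Its value at $x=0$ does not depend on $j$, and $\Psi_j(-\lambda_{j,k},\cdot)=0$. Fix $l$ and write $\Psi_j(p_l+p,\cdot)=\sum_d\Psi_{j,d}\,p^d$. Cauchy's inequality on the circle $|p|=d^2$ and the equation of $\psi_j$ give
$$
\|\Psi_{j,d}\|_{H^2}\le\frac{C_*^{d+1}}{(d!)^2},\qquad(-\partial_{xx}+Q_j+p_l)\Psi_{j,d}=-\Psi_{j,d-1},
$$
with $C_*\ge1$ and $\Psi_{j,-1}=0$.

Let $L=\lceil16C_*/\tau\rceil$ and $a_i=\tau L/(L+i)^2$, $i\ge1$, so that $\sum a_i\le\tau$. We convolve the indicator function of the $\tau/2$-neighborhood of $I_l$ with all the functions $a_i^{-1}1_{(-a_i/2,a_i/2)}$ (see~\cite[Theorem~1.3.5]{Hormander}). We obtain a smooth function $\chi_l$, equal to $1$ on $I_l$ and supported in $[(5l+1)\tau,(5l+6)\tau]$, such that
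$$
|\chi_l^{(d)}|\le\frac{2^d}{a_1\cdots a_d}=\Big(\frac2{\tau L}\Big)^d\binom{L+d}d^2(d!)^2\le\frac{4^L(d!)^2}{(2C_*)^d}.
$$
Consequently, the series
$$
z_{j,l}(t,x)=\frac{e^{p_lt}}{D(p_l)^2}\sum_{d\ge0}\Psi_{j,d}(x)\chi_l^{(d)}(t)
$$
converges in $H^2$ with all its time derivatives, and its norm in $C^J(\R;H^2)$ is at most $C4^L$. The recurrence relation shows that it defines a loop. On $I_l$ it is equal to $e^{p_lt}\psi_j(p_l,x)/\psi_j(p_l,0)$, and it vanishes on the other intervals $I_{l'}$. Finally, integrating by parts,
$$
\int_\R e^{\lambda t}z_{j,l}(t,\cdot)\,dt=D(p_l)^{-2}\,\widehat\chi_l(\lambda+p_l)\,\Psi_j(-\lambda,\cdot),
$$
and this is zero for $\lambda=\lambda_{j,k}$. The loop $z_j=\sum_{l=1}^{n-1}z_{j,l}$ has all the required properties.
\end{proof}

\subsection{An oscillating boundary layer}\label{ss33}

The next result is the key point of this work. It provides approximate solutions of the nonlinear equations which go from $0$ to $0$ and whose boundary values differ in a prescribed way.

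\begin{proposition}\label{layer}
Assume~\eqref{F} and one of {\rm(H1)} and {\rm(H2)}, and fix $r\in\N$. There exist integers $P\ge6$ and $J\ge r$, and constants $\kappa_0\in\R$ and $\kappa_1,C_1>0$, with the following property.

Let $z$ be a loop and let $\chi,W\in C_c^\infty(\R)$ be such that $|W|\le\kappa_1$ and $\chi=1$ on the supports of $z$ and $W$. Let $K\ge2$ be a bound for $\|\chi\|_{C^J}$, $\|W\|_{C^J}$ and all the $\|z_j\|_{C^J(\R;H^2)}$, and let $0<h\le K^{-C_1}$. Then there exist $\bar v\in C^\infty(\R)$ and $\bar y_j\in C^\infty(\R;H^2(0,\ell_j))$, vanishing outside the support of $\chi$, such that
\begin{equation}\label{app}
\calL_j\bar y_j+f(\bar y_j)=R_j,\qquad\bar y_j(\cdot,0)=\bar v+h^P(\kappa_0+W)z_j^1+\rho_j,\qquad\bar y_j(\cdot,\ell_j)=0,
\end{equation}
where, for every $t$,
\begin{equation}\label{appest}
\begin{gathered}
\|\bar v\|_{C^r}\le h,\qquad\|\bar y\|_\infty\le h^3,\qquad\|R_j(t)\|_{L^2}\le h^{P-2},\\
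|\rho_j(t)|+\int_0^{\ell_j}x|R_j(t,x)|\,dx\le h^{P+1/4}.
\end{gathered}
\end{equation}
\end{proposition}

In the two proofs below, $O(h^d)$ denotes a quantity bounded by $K^Ch^d$. For a formal series, it means that the powers of $h$ lower than $d$ are absent. Only finitely many time derivatives of $\chi$, $W$ and $z$ will appear, and this determines $J$. The constant $C_1$ is chosen at the end, so that all the factors $K^C$ are at most $h^{-1/4}$. We set
$$
a=2r+8,\qquad\sigma=e^{\ii\pi/4},\qquad c_d=f^{(d)}(0)/d! .
$$
We also fix a smooth function $\xi(x)$, with values in $[0,1]$, equal to $1$ near $0$ and supported in $[0,\min_j\ell_j)$. Under (H1), we take it supported in $[0,x_*)$ as well.

\begin{proof}[Proof of Proposition~\ref{layer} under {\rm(H1)}]
We use the fast variables $s=t/h^2$ and $X=x/h$.

\smallskip
\textbf{1. Profiles.} Let $\calE$ be the set of real functions which are finite linear combinations of the functions
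$$
X^de^{\ii ks-\mu X},\qquad d\ge0\hbox{ an integer},\quad k\in\Z,\quad\Re\mu>0 .
$$
It is stable under products and under multiplication by $X$. We denote by $\langle\cdot\rangle$ the mean value in $s$.

For $G\in\calE$, there is a unique $\calG G\in\calE$ such that $(\partial_s-\partial_{XX})\calG G=G$ and the trace of $\calG G$ at $X=0$ does not depend on $s$. Indeed, for each harmonic $k\ne0$ we take the decaying solution of $\ii kU-U''=G_k$ with $U(0)=0$. For $k=0$ there is only one decaying solution, and it gives
\begin{equation}\label{trace}
(\calG G)|_{X=0}=-\int_0^\infty X\langle G\rangle\,dX .
\end{equation}

Let $k_0=\max\{1,m-2\}$, $\mu_0=k_0\bar\sigma+\sqrt{k_0}\,\sigma$ and $\vartheta=3\arg\mu_0$. The profiles
$$
U_1=\Re\,e^{\ii s-\sigma X},\qquad U_2=\Re\,e^{\ii\vartheta+\ii k_0s-\sqrt{k_0}\,\sigma X}
$$
solve $\partial_sU=\partial_{XX}U$. Observe that $U_2=U_1$ if $m\le3$. We set
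$$
U=\chi(t)U_1+\alpha(t)U_2,
$$
where $\alpha$ is a smooth function, with the same support as $W$, that will be chosen in Step~3.

\smallskip
\textbf{2. Formal solutions.} We work with formal power series in $h$, and we replace $f$ and $f'$ by their Taylor series. The identity
\begin{equation}\label{w}
w=h^aU-h^2\calG\big[(\partial_t+q)w+f(w)\big]
\end{equation}
determines recursively a series $w(t,s,X)$. By construction, $w(t,t/h^2,x/h)$ is a formal solution of $\partial_tw-\partial_{xx}w+qw+f(w)=0$. It does not depend on $j$.

On $(0,x_*)$ one has $\partial_{xx}z_j=(\partial_t+q)z_j$. Thus $z_j$ is smooth there, and its Taylor series at $x=0$ is
$$
Z_j=\sum_{d\ge0}(\partial_t+q)^d\left[z^0\frac{(hX)^{2d}}{(2d)!}+z_j^1\frac{(hX)^{2d+1}}{(2d+1)!}\right].
$$
Since $f'(0)=0$, the coefficients of $f'(w)Z_j$ belong to $\calE$ for each $t$. We can then define a series $\zeta_j$ by
\begin{equation}\label{zeta}
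\zeta_j=-h^2\calG\big[(\partial_t+q)\zeta_j+f'(w)(\zeta_j+Z_j)\big],
\end{equation}
and $z_j+\zeta_j$ is a formal solution of the equation linearized at $w$. Each coefficient of $w$ or $\zeta_j$ is a finite sum of fixed elements of $\calE$, multiplied by polynomials without constant term in $\chi$, $\alpha$, $z^0$, $z_j^1$ and their derivatives.

Equation~\eqref{zeta} is linear in $(z^0,z_j^1)$. Accordingly, we split $\zeta_j=\zeta^0+\zeta_j^1$, where $\zeta^0$ only involves $z^0$ and so does not depend on $j$.

\smallskip
\textbf{3. The trace of $\zeta_j^1$.} We claim that there are an integer $\nu>a$ and a real polynomial $\kappa$, which only depend on $f$ and $a$, such that
\begin{equation}\label{claim}
\zeta_j^1|_{X=0}=h^\nu\kappa(\alpha)z_j^1+O(h^{\nu+1}),\qquad\kappa'(0)\ne0 .
\end{equation}
It is enough to work on the support of $z$, where $\chi=1$.

Assume first $m\ge3$. The first term of $\zeta_j^1$ is $-mc_mh^{a(m-1)+3}z_j^1\,\calG(XU^{m-1})$. By~\eqref{trace}, the expansion in~\eqref{claim} holds with $\nu=a(m-1)+3$ and
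$$
\kappa(\alpha)=mc_m\int_0^\infty X^2\big\langle(U_1+\alpha U_2)^{m-1}\big\rangle\,dX .
$$
One has $\langle U_1^{m-2}U_2\rangle=2^{2-m}\Re\,e^{\ii\vartheta-\mu_0X}$. By the choice of $\vartheta$,
$$
\kappa'(0)=m(m-1)c_m2^{3-m}|\mu_0|^{-3}\ne0 .
$$

Assume now $m=2$, so that $U=(1+\alpha)U_1$. We sort the terms according to their degree with respect to $U$ and its time derivatives:
$$
w=\sum_{d\ge1}h^{ad}w^{(d)},\qquad\zeta_j^1=\sum_{d\ge1}h^{ad}\zeta^{(d)} .
$$
Here $w^{(d)}$ and $\zeta^{(d)}$ are power series in $h$, and $\zeta^{(d)}=O(h^3)$. The series $w^{(1)}$ and $\zeta^{(1)}$ only contain the harmonics $k=\pm1$. Since the trace of $\zeta^{(1)}$ does not depend on $s$, it vanishes to all orders. The terms with $d\ge3$ contribute $O(h^{3a+3})$, and $3a+3>2a+5$. It remains to compute $\zeta^{(2)}$. From~\eqref{w} and~\eqref{zeta},
\begin{align*}
w^{(1)}&=U+O(h^2),\\
w^{(2)}&=-c_2h^2\calG(U^2)+O(h^4),\\
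\zeta^{(1)}&=-2c_2h^3z_j^1\,\calG(XU)+O(h^5),\\
\zeta^{(2)}&=-h^2\calG\Big[(\partial_t+q)\zeta^{(2)}+\big(3c_3(w^{(1)})^2+2c_2w^{(2)}\big)\big(hXz_j^1+O(h^3)\big)+2c_2w^{(1)}\zeta^{(1)}\Big].
\end{align*}

If $c_3\ne0$, the first term of $\zeta^{(2)}$ is $-3c_3h^3z_j^1\calG(XU^2)$. We conclude as for $m=3$, with $\nu=2a+3$.

If $c_3=0$, the first term is
$$
2c_2^2h^5(1+\alpha)^2z_j^1\,\calG G_*,\qquad G_*=X\calG(U_1^2)+2U_1\calG(XU_1).
$$
A direct computation gives
$$
\langle\calG(U_1^2)\rangle=-\frac14e^{-\sqrt2X},\qquad\calG(XU_1)=\Re\left[\Big(\frac{X^2}{4\sigma}+\frac X{4\sigma^2}\Big)e^{\ii s-\sigma X}\right].
$$
Therefore
\begin{equation}\label{const}
\int_0^\infty X\langle G_*\rangle\,dX=\int_0^\infty\Big(-\frac{X^2}4+\frac{X^3}{4\sqrt2}\Big)e^{-\sqrt2X}dX=\frac1{8\sqrt2}.
\end{equation}
So~\eqref{claim} holds with $\nu=2a+5$ and $\kappa(\alpha)=-c_2^2(1+\alpha)^2/(4\sqrt2)$. The claim is proved.

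Let $\kappa_0=\kappa(0)$. If $\kappa_1$ is small, $\kappa$ has a smooth inverse on a neighborhood of $[\kappa_0-\kappa_1,\kappa_0+\kappa_1]$ which sends $\kappa_0$ to $0$. We choose $\alpha=\kappa^{-1}(\kappa_0+W)$.

\smallskip
\textbf{4. Truncation.} Let $P=2\nu+1$. We keep in $w$ and $\zeta_j$ the powers of $h$ up to $P+2$, we evaluate at $s=t/h^2$ and $X=x/h$, and we use the same letters for the resulting functions. Then, uniformly,
\begin{equation}\label{res}
\calL_j(\xi w)+f(\xi w)=O(h^{P+1}),\qquad\calL_j(\xi\zeta_j)+f'(\xi w)(z_j+\xi\zeta_j)=O(h^{P+1}).
\end{equation}
Indeed, near $x=0$, where $\xi=1$, this follows from~\eqref{w}, \eqref{zeta} and Taylor's formula for $f$, $f'$ and $z_j$. The Taylor remainder of order $d$ of $z_j$ is bounded by $CK(hX)^d$, and it is multiplied by $f'(w)$, which decays exponentially in $X$. Away from $x=0$, every term in~\eqref{res} is exponentially small in $1/h$.

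We define
$$
\bar y_j=\xi w+h^{\nu+1}(z_j+\xi\zeta_j),\qquad\bar v=\big[w+h^{\nu+1}(z^0+\zeta^0)\big]_{x=0}.
$$
Expanding $f$ at $\xi w$ to first order produces an error $O(h^{2\nu+2})=O(h^{P+1})$. Together with~\eqref{res} and $\calL_jz_j=0$, this gives $R_j=O(h^{P+1})$. By~\eqref{claim}, the boundary condition in~\eqref{app} holds with $\rho_j=O(h^{P+1})$. Finally, $\bar y_j=O(h^a)$ and $\|\bar v\|_{C^r}=O(h^{a-2r})$. These estimates imply~\eqref{appest}.
\end{proof}

\begin{remark}
The fact that the constant in~\eqref{const} is not zero is essential. If $Q_j=0$ and $f(y_j)$ is replaced by $(\partial_xy_j)^2$, the functions $1-e^{-y_j}$ solve linear heat equations with a common boundary value. For this nonlinearity the minimal time persists.
\end{remark}

When the potentials are only square integrable, the layer depends on $j$ and has no expansion in powers of $h$. We then use resolvents, and the parity of $m$ replaces (H1).

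\begin{proof}[Proof of Proposition~\ref{layer} under {\rm(H2)}]
Let us set
$$
P=am+7,\qquad\mu=\frac{m-1}{\sqrt2},\qquad\gamma=\frac{mc_m}{2^{m-1}}\binom{m-1}{(m-1)/2},\qquad\kappa_0=\frac{2\gamma}{\mu^3},\qquad\kappa_1=\frac{|\kappa_0|}2,
$$
and $\alpha=\chi\,(1+W/\kappa_0)^{1/(m-1)}$. We fix $j$ and omit this index from the auxiliary functions.

\smallskip
\textbf{1. Oscillating sources.} For an integer $k\ne0$, the operator $(A_j+\ii kh^{-2})^{-1}$ has norm at most $h^2$ in $L^2$, and at most $C$ from $L^2$ to $H^2$. If $G\in C_c^\infty(\R;L^2)$ and its time derivatives are $O(1)$ in $L^2$, we define
$$
\calS_kG=\sum_{d=0}^{P-1}(-1)^d(A_j+\ii kh^{-2})^{-d-1}\partial_t^dG .
$$
This function vanishes at $x=0$ and $x=\ell_j$. Together with its time derivatives, it is $O(h^2)$ in $L^2$ and $O(1)$ in $L^\infty$. By telescoping,
\begin{equation}\label{solver}
\calL_j\big(e^{\ii kt/h^2}\calS_kG\big)=e^{\ii kt/h^2}G+O(h^{2P})\quad\hbox{in }L^2 .
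\end{equation}

\smallskip
\textbf{2. The layer.} Let $\Theta_0=\alpha(t)\xi(x)e^{-\sigma x/h}$. Since $\sigma^2=\ii$, the function $(\calL_j+\ii h^{-2})\Theta_0$ and its time derivatives are $O(1)$ in $L^2$. We set
$$
\Theta=\Theta_0-\calS_1(\calL_j+\ii h^{-2})\Theta_0,\qquad w=\Re\big(e^{\ii t/h^2}\Theta\big).
$$
Then $w(t,0)=\alpha(t)\cos(t/h^2)$ and, in $L^2$, $\calL_jw=O(h^{2P})$ and $\Theta-\Theta_0=O(h^2)$. Since $m$ is odd, $w^m$ only contains odd harmonics. Hence
$$
c_m\big(w^m+mh^4w^{m-1}z_j\big)=h^4\gamma|\Theta|^{m-1}z_j+\sum_{0<|k|\le m}e^{\ii kt/h^2}G_k,
$$
where $G_{-k}=\overline{G_k}$, and the $G_k$ and their time derivatives are $O(1)$. By~\eqref{solver}, the real function $Y=-\sum_{k\ne0}e^{\ii kt/h^2}\calS_kG_k$ is such that $\calL_jY$ cancels the last sum up to $O(h^{2P})$.

\smallskip
\textbf{3. The mean term.} The function
$$
V=\gamma\alpha^{m-1}e^{-\mu x/h}\left[\frac{h^2}{\mu^2}(z^0+xz_j^1)+\frac{2h^3}{\mu^3}z_j^1\right]
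$$
satisfies $\partial_{xx}V=\gamma\alpha^{m-1}e^{-\mu x/h}(z^0+xz_j^1)$. Let $E=\calL_j(\xi V)+\gamma|\Theta|^{m-1}z_j$. We have $|z_j-z^0-xz_j^1|\le CKx^{3/2}$. Using also that $m\ge3$ and $\Theta=O(1)$, we get
$$
|E|\le K^C\Big[\big(h^2(1+|Q_j|)+x^{3/2}+|\Theta-\Theta_0|\big)e^{-cx/h}+|\Theta-\Theta_0|^2\Big].
$$
Since $\|xe^{-cx/h}\|_{L^2}\le Ch^{3/2}$, it follows that
\begin{equation}\label{E}
\|E(t)\|_{L^2}=O(h^2),\qquad\int_0^{\ell_j}x|E(t,x)|\,dx=O(h^{7/2}).
\end{equation}

\smallskip
\textbf{4. Conclusion.} We define
\begin{align*}
\bar y_j&=h^a(w+h^4z_j)+h^{am}(Y+h^4\xi V),\\
\bar v&=h^a\big(\alpha\cos(t/h^2)+h^4z^0\big)+\gamma\mu^{-2}h^{P-1}\alpha^{m-1}z^0 .
\end{align*}
The function $\bar v$ does not depend on $j$. The boundary conditions in~\eqref{app} hold with $\rho_j=0$, because $\kappa_0\alpha^{m-1}=\kappa_0+W$ on the support of $z$. From~\eqref{F} and $a\ge8$,
$$
f(\bar y_j)=c_mh^{am}\big(w^m+mh^4w^{m-1}z_j\big)+O(h^{P+1}).
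$$
Therefore $R_j=h^{P-3}E+O(h^{P+1})$ in $L^2$. By~\eqref{E}, $R_j$ is $O(h^{P-1})$ in $L^2$ and $O(h^{P+1/2})$ in $L^1(x\,dx)$. As before, $\bar y_j=O(h^a)$ and $\|\bar v\|_{C^r}=O(h^{a-2r})$, and~\eqref{appest} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{step}}\label{ss34}

\textbf{1. The parameters.} Let $P$, $J$, $\kappa_0$, $\kappa_1$ and $C_1$ be given by Proposition~\ref{layer}. We define $h$ by $\eps=h^{P+1/8}$ and, for a constant $\eta\in(0,1)$, we take
$$
\Lambda=\log(1/h),\qquad N=\lceil\eta\Lambda\rceil,\qquad\tau=\frac1{\eta^3\Lambda},\qquad T_\eps=(5n+3)\tau .
$$
Thus $T_\eps$ has the form required in the statement. Let $b_l$, $B_j$ and $z$ be given by Lemmas~\ref{lmom} and~\ref{lloop}. Take $\chi\in C_c^\infty(0,(5n+2)\tau)$, equal to $1$ on $[\tau,(5n+1)\tau]$, with $\|\chi\|_{C^J}\le C\tau^{-J}$. There is a constant $C_2\ge1$, independent of $\eta$, such that $K=e^{C_2(N+1/\tau)}$ satisfies
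$$
\|\chi\|_{C^J}\le K,\qquad\|z_j\|_{C^J(\R;H^2)}\le K,\qquad\|b_l\|_{C^J}\le K\eps .
$$
For small $h$, one has $K\le h^{-3C_2\eta}$. Also, $N^2\tau\ge\Lambda/\eta$ and~\eqref{spec} give
$$
\sum_{k>N}ke^{-\lambda_{j,k}\tau}\le\frac C\tau e^{-cN^2\tau}\le C\Lambda h^{c/\eta}.
$$
We can then fix $\eta$ in such a way that, for all sufficiently small $h$,
\begin{equation}\label{par}
T_\eps\le1,\qquad K\le h^{-1/16},\qquad h\le K^{-C_1},\qquad\sum_{k>N}ke^{-\lambda_{j,k}\tau}\le h .
\end{equation}
From now on, $\eps$ is small enough.

\smallskip
\textbf{2. The control.} Let
$$
W(t)=-h^{-P}\sum_{l=1}^{n-1}e^{-p_lt}b_l(t).
$$
Then $\|W\|_{C^J}\le Ch^{1/16}\le\min\{1,\kappa_1\}$, and Proposition~\ref{layer} provides $\bar v$ and $\bar y$. We choose
$$
v=\bar v+b_0\in C_c^\infty(0,T_\eps),
$$
so that $\|v\|_{C^r}\le2h$. By~\eqref{flux}, $h^PWz_j^1=-\sum_{l\ge1}M_j(p_l)b_l$. Hence $y=\bar y+\widetilde y$ solves~\eqref{S} if and only if
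\begin{equation}\label{diff}
\left\{
\begin{array}{l}
\calL_j\widetilde y_j=-R_j-\big[f(\bar y_j+\widetilde y_j)-f(\bar y_j)\big],\\
\noalign{\smallskip}
\widetilde y_j(\cdot,0)=B_j-h^P\kappa_0z_j^1-\rho_j,\qquad\widetilde y_j(\cdot,\ell_j)=0,\qquad\widetilde y_j(0,\cdot)=y_{0,j}.
\end{array}
\right.
\end{equation}
On $[-2h^3,2h^3]$, the Lipschitz constant of $f$ is at most $Ch^3$. By~\eqref{Linf} and~\eqref{appest}, the contraction principle applies in the ball $\|\widetilde y\|_\infty\le h^3$. It gives a solution on $[0,T_\eps]$ with $\|\widetilde y\|_\infty\le Ch^{P-2}$. In particular, $\|y\|_\infty\le2h^3$ and the bracket in~\eqref{diff} is bounded by $Ch^{P+1}$.

\smallskip
\textbf{3. The final state.} We have $y(T_\eps)=\widetilde y(T_\eps)$. We regard~\eqref{diff} as a linear problem and split its data into three groups.

The first group consists of $y_{0,j}$ and the boundary value $B_j-h^P\kappa_0z_j^1$. By~\eqref{modes}, \eqref{mom} and~\eqref{null}, it does not contribute to the modes $k\le N$ at time $T_\eps$. These data are bounded by $CKh^P$, and the boundary value vanishes for $t\ge T_\eps-\tau$. By~\eqref{spec} and~\eqref{par}, the contribution of the other modes is at most
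$$
CKh^P\sum_{k>N}ke^{-\lambda_{j,k}\tau}\le Ch^{P+15/16}
$$
in the sup norm.

The second group consists of $\rho_j$ and $R_j$, which also vanish for $t\ge T_\eps-\tau$. We use~\eqref{modes}, \eqref{appest} and $|\phi_{j,k}(x)|\le Ckx$. Their contribution is at most
$$
Ch^{P+1/4}\sum_{k\ge1}ke^{-\lambda_{j,k}\tau}\le C\Lambda h^{P+1/4}.
$$

The last datum is the bracket in~\eqref{diff}. By~\eqref{Linf}, it contributes at most $Ch^{P+1}$.

Altogether, $\|y(T_\eps)\|_\infty\le h^{P+3/16}$ for small $h$. Theorem~\ref{step} follows with $\delta=1/(16P+2)$ and $\theta=1/(P+1)$. \qed

\section{Two obstructions: Proof of Theorem~\ref{t2}}\label{s4}

\subsection{Identical equations}\label{ss41}

The function $g=y_1-y_2$ satisfies homogeneous Dirichlet conditions and $\|\partial_tg+A_1g\|_{L^2}\le C\|g\|_{L^2}$, where $C$ depends on $\|y\|_\infty$. When $A_1$ is self-adjoint and bounded from below, a solution of this inequality which vanishes at time $T$ vanishes identically (backward uniqueness, see~\cite{BT}). This proves the first item.

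\subsection{A quadratic drift}

For the second item, we follow the strategy of~\cite{BM} and~\cite{CKN}. The number $8$ is an eigenvalue of $A_1$ and $A_2$, with eigenfunctions $\varphi_j=\sin(k_jx)/k_j$, where $k_1=2$ and $k_2=1$. Both satisfy $\varphi_j'(0)=1$. We set
$$
\Phi(y)=(y_1,\varphi_1)-(y_2,\varphi_2),\qquad y^2=(y_1^2,y_2^2).
$$
Assume that $v$ is as in the statement and that $y(T)=0$. We extend $y$ by zero for $t>T$. The control cancels in the equation for $\Phi(y)$, and we obtain
\begin{equation}\label{drift}
-\frac{\pi\eps}2=\Phi(y_0)=\int_0^\infty e^{8t}\Phi(y^2)\,dt .
\end{equation}

Let $Y$ be the solution of the linearized system on $(0,\infty)$, with control $v$ and zero initial datum. All the eigenvalues are at least $5$. By~\eqref{Linf} and~\eqref{small},
$$
|Y|\le C\|v\|_\infty e^{-5t},\qquad|y-Y|\le C(\eps+\|v\|_\infty^2)e^{-5t}.
$$
So replacing $y$ by $Y$ in the integral in~\eqref{drift} produces an error of at most $C(\eps_1\eps+\|v\|_\infty^3)$.

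Let $\widetilde v=e^{4t}v$ and let $\mathcal F$ denote the Fourier transform. By Plancherel's theorem,
$$
\int_0^\infty e^{8t}\Phi(Y^2)\,dt=\frac1{2\pi}\int_\R(\mu_1-\mu_2)|\mathcal F\widetilde v|^2\,d\omega,\qquad\mu_j(\omega)=\int_0^\pi\left|\frac{\psi_j(p,x)}{\psi_j(p,0)}\right|^2\varphi_j(x)\,dx,
$$
with $p=\ii\omega-4$. The functions $\mu_j$ are continuous. As $|\omega|\to\infty$, the quotient in the last integral is $e^{-x\sqrt{p+Q_j}}+O(e^{-c\sqrt{|\omega|}})$. Hence, up to exponentially small terms,
$$
\mu_j(\omega)=\frac1{k_j^2+4\big(\Re\sqrt{p+Q_j}\big)^2}=\frac1{2|p+Q_j|+Q_j}.
$$
It follows that $\mu_1-\mu_2=3/(4\omega^2)+O(|\omega|^{-3})$. Thus, for some $\omega_0>0$,
\begin{equation}\label{coer}
\int_0^\infty e^{8t}\Phi(Y^2)\,dt\ge c\|\widetilde v\|_{H^{-1}(\R)}^2-C\sup_{|\omega|\le\omega_0}|\mathcal F\widetilde v(\omega)|^2 .
\end{equation}

Let us estimate the last term. The condition $(y_1(T),\varphi_1)=0$ gives $|\int e^{4t}\widetilde v\,dt|\le C(\eps+\|v\|_\infty^2)$. For $|\omega|\le\omega_0$, the restriction of $e^{-\ii\omega t}-e^{4t}$ to $[0,T]$ has an extension with norm at most $C\sqrt T$ in $H^1(\R)$, obtained by reflection at $T$. Therefore
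$$
|\mathcal F\widetilde v(\omega)|\le C\sqrt T\,\|\widetilde v\|_{H^{-1}}+C(\eps+\|v\|_\infty^2).
$$
On the other hand, by interpolation,
$$
\|v\|_\infty^3\le C\|\widetilde v\|_{H^1}^3\le C\|\widetilde v\|_{H^{-1}}^2\|\widetilde v\|_{H^5}\le C\eps_1\|\widetilde v\|_{H^{-1}}^2 .
$$
Combining these estimates with~\eqref{drift} and~\eqref{coer}, we arrive at
$$
-\frac{\pi\eps}2\ge(c-CT-C\eps_1)\|\widetilde v\|_{H^{-1}}^2-C\eps_1\eps,
$$
with constants independent of $T\le1$. This is impossible if $T$ and $\eps_1$ are small. \qed

\section{Application to some pointwise and boundary controllability problems}\label{s5}

\subsection{The semilinear heat equation with a pointwise control}

\begin{proof}[Proof of Theorem~\ref{t3}]
If~\eqref{sym} holds, the control cancels in the equation for $y(t,x)-y(t,\pi-x)$. As in Subsection~\ref{ss41}, a datum that can be driven to zero must be symmetric.

Assume that~\eqref{sym} does not hold. We cut the interval at $x_0$ and take
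$$
\ell_1=x_0,\quad Q_1(x)=Q(x_0-x),\qquad\ell_2=\pi-x_0,\quad Q_2(x)=Q(x_0+x),
$$
with the data $y_{0,1}(x)=y_0(x_0-x)$ and $y_{0,2}(x)=y_0(x_0+x)$. By Proposition~\ref{pW}, (W) holds. By assumption, (H1) or (H2) holds too.

Let $\eps=\|y_0\|_{H^1_0}\le e^{-C/T}$, with $C$ large. On $[0,T/2]$ we solve~\eqref{S} with $v(t)=(1-2t/T)y_0(x_0)$. By~\eqref{small}, the solution is bounded by a constant times $\eps$. On $[T/2,T]$ we use Theorem~\ref{t1} with $r=1$. In this way we obtain a solution of~\eqref{S} which vanishes at time $T$, and $v\in H^1(0,T)$, with
$$
\|v\|_{H^1(0,T)}+\|(y_1,y_2)\|_\infty\le C'\big(T^{-1/2}\eps+\eps^\theta\big).
$$
The function $y_j-(1-x/\ell_j)v$ solves the heat equation with homogeneous Dirichlet conditions, an initial datum in $H^1_0$ and a source in $L^2$. Hence $y_j$ belongs to $L^2(0,T;H^2)\cap H^1(0,T;L^2)$, with a bound of the same form.

We now define $y(t,x)=y_1(t,x_0-x)$ for $x<x_0$, and $y(t,x)=y_2(t,x-x_0)$ for $x>x_0$. This function is continuous at $x_0$, and it is a bounded weak solution of~\eqref{P} with
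$$
u=-\partial_xy_1(\cdot,0)-\partial_xy_2(\cdot,0)\in L^2(0,T).
$$
Finally, $y(T,\cdot)=0$ and, if $C$ is large enough, $\|u\|_{L^2(0,T)}\le\eps^{\theta/2}$.
\end{proof}

With a cubic absorption, the smallness condition can be exchanged for a waiting time.

\begin{corollary}
Let $Q=0$, $f(y)=y^3$ and $x_0\ne\pi/2$. There exists $T_*>0$ such that every $y_0\in H^1_0(0,\pi)$ can be driven to zero in~\eqref{P} at time $T_*$.
\end{corollary}

\begin{proof}
With $u=0$, the comparison principle gives $\|y(t)\|_\infty\le(2t)^{-1/2}$. By parabolic smoothing, $\|y(t+1)\|_{H^1_0}\le Ct^{-1/2}$ for $t\ge1$, uniformly in $y_0$. For $t$ large, Theorem~\ref{t3} applies with $T=1$.\end{proof}

\subsection{Two systems without gap condition}

Let us come back to the operator~\eqref{L2} and consider
\begin{equation}\label{SQ}
\left\{
\begin{array}{ll}
\partial_ty_1-\partial_{xx}y_1+f(y_1)=0&\hbox{in }(0,T)\times(0,\pi),\\
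\noalign{\smallskip}
\partial_ty_2-\partial_{xx}y_2+Qy_2+f(y_2)=0&\hbox{in }(0,T)\times(0,\pi),\\
\noalign{\smallskip}
y_1(\cdot,0)=y_2(\cdot,0)=v,\quad y_1(\cdot,\pi)=y_2(\cdot,\pi)=0&\hbox{on }(0,T).
\end{array}
\right.
\end{equation}

\begin{corollary}\label{cQ}
Let $Q\in L^2(0,\pi)$ be real and let $f$ satisfy~\eqref{F} with $m$ odd. Then~\eqref{SQ} is small-time locally null controllable if and only if $Q\not\equiv0$. In that case, the conclusion of Theorem~\ref{t1} holds.
\end{corollary}

\begin{proof}
It suffices to combine Theorem~\ref{t1} with the first items of Proposition~\ref{pW} and Theorem~\ref{t2}.
\end{proof}

This result applies to the potentials of~\cite{GBO}, with eigenvalues $k^2+e^{-k^{2\gamma}}$, for every $\gamma>0$. When $\gamma>1$, the linearized system is not null controllable at any time. Nevertheless, with $f(y)=y^3$, all the data of size $e^{-C/T}$ are driven to zero at time $T\in(0,1]$.

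Our last application concerns any number of equations with diffusion coefficients $d_j>0$:
\begin{equation}\label{Sd}
\partial_ty_j-d_j\partial_{xx}y_j+qy_j+f(y_j)=0\ \hbox{ in }(0,T)\times(0,\pi),\qquad y_j(\cdot,0)=v,\quad y_j(\cdot,\pi)=0 .
\end{equation}
The controllability of the linearized system depends on the arithmetic properties of the numbers $\sqrt{d_j/d_{j'}}$. For the nonlinear system, one has:

\begin{corollary}
Let $q\in\R$ and let $f$ satisfy~\eqref{F}, with any $m\ge2$. Then~\eqref{Sd} is small-time locally null controllable if and only if $d_1,\dots,d_n$ are pairwise distinct. In that case, the conclusion of Theorem~\ref{t1} holds.
\end{corollary}

\begin{proof}
After a change of scale in each equation, \eqref{Sd} is~\eqref{S} with $\ell_j=\pi/\sqrt{d_j}$ and $Q_j=q$. Thus (H1) holds and $\lambda_{j,1}=d_j+q$. If the $d_j$ are pairwise distinct, Proposition~\ref{pW} gives (W) and Theorem~\ref{t1} applies. Otherwise, two equations are identical and the first item of Theorem~\ref{t2} applies.
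\end{proof}

\end{document}
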